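# Limits of Total-Effect Decomposition in Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The decomposition of Kumor, Cinelli and Bareinboim reduces a total effect in an acyclic linear model to a list of direct effects. We determine how far this list can be shortened in the worst case, when identification means uniqueness for almost all real parameter values. Let $L$ count the listed effects that are not identifiable. Unless P = NP, no polynomial-time algorithm can guarantee to drop a single one, even when any one of them would be enough. If sufficiency can be tested for free and some $L^\alpha$ of them suffice, a pigeonhole argument drops about $L^{1-\alpha}$. This exponent is sharp: dropping $L^{1-\alpha+\varepsilon}$ is $\Sigma_2^p$-hard. Unconditionally, every nontrivial upward-closed family occurs as the family of sufficient sublists. For identification by rational formulas we prove a weaker inapproximability bound.

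## 1. Introduction

A study of a treatment usually aims at its total effect on an outcome. In a linear structural causal model (SCM), this is a sum over directed paths of products of direct effects (Wright, 1921). Under confounding, the covariance matrix may leave it undetermined. Most identification methods address direct effects, among them instrumental sets (Brito & Pearl, 2002), the half-trek criterion (Foygel et al., 2012), and cutsets (Kumor et al., 2019; 2020). Direct effects can also be supplied by experiments or expert knowledge (Chen et al., 2016; Cinelli et al., 2019).

Kumor et al. (2020) connected the two kinds of query with their total-effect decomposition (TED). It reads the graph and returns direct effects that, together with the covariances, determine the total effect. Every unidentifiable entry in this list must come from outside the data. The natural way to improve TED is therefore to shorten the list.

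To our knowledge, no limit on such improvements has been published. The known NP-hardness results for linear SCMs concern the search for a particular kind of witness, such as conditioning sets (van der Zander & Liśkiewicz, 2016), determinantal instruments (Kumor et al., 2019), or nodes to marginalize (Kumor et al., 2020). A different method may avoid that search. The lower bound of Dörfler et al. (2024) applies to every method, but needs a specially chosen covariance matrix. The closest result is nonparametric: Akbari et al. (2022) show that the cheapest interventions identifying an effect are hard to approximate better than a logarithmic factor.

Our bounds apply to every method that returns a set of direct effects, including effects off the causal paths. With $L$ as above, our contributions are:

- We show that sufficient sublists can form any nontrivial upward-closed family. We also construct graphs where a choice based on the graph needs $L$ effects, while a choice based on the covariances needs one.
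- We show that guaranteeing any saving is NP-hard. With a free sufficiency test, the pigeonhole saving has the optimal exponent unless the polynomial hierarchy collapses. Both results concern uniqueness almost everywhere.
- We show that the shortest list remains hard to approximate within any constant on graphs where every sufficient set yields a rational formula.

## 2. Preliminaries

Let $G=(V,D,B)$ be an acyclic graph with directed edges $D$ and bidirected edges $B$. We use the same name for a node and its variable. The model is
$$v=\sum_{p\in Pa(v)}\lambda_{pv}\,p+e_v .$$
The error covariance matrix $\Omega=(\omega_{uv})$ is positive definite. It vanishes on *missing pairs*, the pairs of distinct nodes without a bidirected edge. The observed covariance matrix is $\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}$, and the total effect is $\delta_{xy}=[(I-\Lambda)^{-1}]_{xy}$.

### 2.1. Compatible coefficients

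Call $\Lambda'$ *compatible* if it produces the same $\Sigma$ with some admissible $\Omega'$. Put
$$t_{pv}=\lambda'_{pv}-\lambda_{pv},\qquad d_v=\sum_p t_{pv}\,p,\qquad e'_v=e_v-d_v .$$
The residuals $e'_v$ have covariance matrix $(I-\Lambda')^T\Sigma(I-\Lambda')$, which is always positive definite. So $\Lambda'$ is compatible exactly when they are uncorrelated on every missing pair (Foygel et al., 2012):
$$\operatorname{Cov}(d_u,e_v)+\operatorname{Cov}(e_u,d_v)=\operatorname{Cov}(d_u,d_v).\tag{1}$$
An effect is *identifiable* if, for almost all $(\Lambda,\Omega)$, all compatible matrices agree on it.

### 2.2. Sufficient sets

**Definition 2.1.** A set $S$ of direct effects is **sufficient** for $\delta_{xy}$ if, for almost all $(\Lambda,\Omega)$, every compatible $\Lambda'$ that agrees with $\Lambda$ on $S$ has $\delta'_{xy}=\delta_{xy}$.

**Definition 2.2.** The **residual list** $R$ is the output of TED with its identifiable members removed. We write $L=|R|$.

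The residual list is sufficient (Kumor et al., 2020, Theorem 4.1 and Algorithm 3). We need one further fact, which is immediate from that algorithm. If $x$ is an ancestor of $y$, and $y$ has a bidirected edge to each of its proper ancestors, then TED returns all edges on directed paths from $x$ to $y$.

The list can be far too long. Take $L\ge2$ paths $x\to a_j\to y$, with $x\leftrightarrow y$ and $a_j\leftrightarrow y$. Add $L-1$ instruments, each joined by a bidirected edge to every $a_j$. Regression identifies each $\lambda_{xa_j}$. The instruments give $L-1$ generic linear equations in the $L$ coefficients $\lambda_{a_jy}$. All $L$ remain on the residual list, although any one of them is sufficient.

## 3. Which Sets of Direct Effects Suffice?

In this section we keep the paths of the last example and replace its instruments by a graph that lets us prescribe the sufficient sets. The longer proofs are in the appendix.

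### 3.1. A sign that only some effects reveal

Suppose the covariances leave two values for the total effect, indexed by a sign $\eta$, with $\eta=1$ for the true value. Suppose also that learning a certain direct effect adds the equation
$$\eta\,(\gamma_0^2+g\,\gamma_1^2)=1 .$$
Here $\gamma_0,\gamma_1$ are unknown reals and $g$ is a function of $\Sigma$.

If $g>0$, the equation forces $\eta=1$, and the direct effect reveals the total effect. If $g<0$, both signs remain possible. Each direct effect is thus informative on its own region of parameter space, and a set suffices when these regions cover almost everything.

### 3.2. Prescribing the regions

Dörfler et al. (2024) program the equations of missing pairs by choosing the entries of $\Sigma$. We may choose only the graph, so every generic coefficient must either cancel or be put to use. The next theorem shows that this can be arranged for arbitrary polynomial regions.

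**Theorem 3.1.** *Let $L\ge2$, and let $g_1,\dots,g_L\in\mathbb Z[\xi_1,\dots,\xi_n]$ be nonzero polynomials given by arithmetic formulas. One can construct in polynomial time an acyclic graph with the following properties.*

*(a) The directed paths from $x$ to $y$ are $x\to a_j\to y$ for $j\in[L]$. Each $\lambda_{xa_j}$ is a regression coefficient, and the residual list consists of the $L$ effects $\lambda_j=\lambda_{a_jy}$.*

*(b) Let $S$ be a set of fewer than $L$ direct effects anywhere in the graph, and let $J(S)=\{j:\lambda_j\in S\}$. Then $S$ is insufficient if and only if some $\xi\in\mathbb R^n$ has $g_j(\xi)<0$ for all $j\in J(S)$.*

*(c) There is a rational map $\xi(\Sigma)$ such that the following holds for almost all parameters. Every $g_j(\xi(\Sigma))$ is nonzero, and if it is positive, then $\Sigma$ and $\lambda_j$ determine $\delta_{xy}$.*

Say that a 3-CNF formula *describes* the family of sets $T\subseteq[L]$ whose indicator vectors, placed on its first $L$ variables, extend to satisfying assignments.

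**Corollary 3.2.** *Let $L\ge2$. From a 3-CNF formula describing $\mathcal T$, one can construct in polynomial time a graph satisfying (a) in which a set $S$ with $|S|<L$ is sufficient exactly when $J(S)$ is nonempty and meets every member of $\mathcal T$.*

### 3.3. Two unconditional consequences

Every superset of a sufficient set is sufficient. Apart from the trivial cases, no other rule holds.

**Corollary 3.3.** *Let $L\ge2$, and let $\mathcal F$ be an upward-closed family of subsets of $[L]$ that contains $[L]$ but not $\emptyset$. In some graph, possibly of exponential size, the sufficient subsets of the residual list are exactly the members of $\mathcal F$.*

*Proof.* Apply Corollary 3.2 to the complements of the sets outside $\mathcal F$. □

TED chooses its list without looking at the data. This restriction can cost a factor of $L$.

**Corollary 3.4.** *For each $L\ge2$, some graph has a residual list of length $L$ and no smaller sufficient set. Yet for almost all parameters, $\delta_{xy}$ is determined by $\Sigma$ and a single listed effect chosen by inspecting $\Sigma$.*

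*Proof.* Take $n=L$ and $g_j=L\xi_j-\sum_k\xi_k$. At the $i$th unit vector, all $g_j$ with $j\ne i$ are negative, so (b) gives the first claim. The $g_j$ sum to zero, so one of them is positive almost everywhere, and (c) applies. □

## 4. Shortening the Decomposition

### 4.1. Without a sufficiency test

**Theorem 4.1.** *For any $L\ge2$, fixed or given in unary, it is NP-hard to distinguish graphs in which no set of fewer than $L$ direct effects is sufficient from graphs in which each single member of the residual list is sufficient.*

*Proof.* Given a 3-CNF formula, prepend $L$ new variables and force them to be false. The result describes $\{\emptyset\}$ if the formula is satisfiable, and the empty family otherwise. Apply Corollary 3.2. □

Unless P = NP, every sound polynomial-time decomposition therefore asks for at least $L$ effects on some graph where one would do.

### 4.2. With a sufficiency test

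Theorem 4.1 rests on the difficulty of checking a proposed set. Suppose now that checking is free. A *sufficiency oracle* decides, for the input graph, whether a given set of fewer than $L$ direct effects is sufficient. Some saving then becomes possible.

**Proposition 4.2.** *Given $R$ and $k<L$, if a subset of $R$ of size at most $k$ is sufficient, then $k+1$ oracle calls find a sufficient set of size at most $L-\lfloor L/(k+1)\rfloor$.*

*Proof.* Split $R$ into $k+1$ nearly equal blocks and test the complement of each. The small sufficient set misses one block. □

For $k=L^\alpha$ this drops about $L^{1-\alpha}$ entries, although almost all entries are unnecessary. Our main lower bound says that this exponent cannot be raised.

**Theorem 4.3.** *Fix rationals $0<\varepsilon<\alpha<1$. Given a graph and its residual list, it is $\Sigma_2^p$-hard to distinguish these cases:*

1. *Some subset of $R$ of size at most $L^\alpha$ is sufficient.*
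2. *No set of at most $L-L^{1-\alpha+\varepsilon}$ direct effects is sufficient.*

**Corollary 4.4.** *Unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with both a sufficiency oracle and a SAT oracle can always find a sufficient set of size at most $L-L^{1-\alpha+\varepsilon}$ in case 1. Nor can it approximate the smallest sufficient set within a factor $L^{1-\varepsilon}$, for any fixed $\varepsilon>0$.*

When $\delta_{xy}$ is not identifiable, the residual list is itself an $L$-approximation. Its worst-case ratio thus has the best possible exponent.

### 4.3. Rational identification

The construction above uses the positivity of squares. One might instead require $\delta_{xy}$ to be a rational function of $\Sigma$ and the supplied effects, or only to have finitely many values. A weaker bound holds under either convention.

**Theorem 4.5.** *Consider graphs in which every set $S$ either determines $\delta_{xy}$ by a rational formula or, for almost all parameters, leaves every real value possible. Even on these graphs, the smallest sufficient set has no polynomial-time constant-factor approximation unless P = NP. For fixed $\varepsilon>0$, it has no polynomial-time $2^{\log^{1-\varepsilon}L}$-approximation unless NP has quasi-polynomial-time algorithms.*

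## 5. Conclusion

TED can ask for many more direct effects than necessary, but in the worst case this is essentially unavoidable. Even with a free sufficiency test, the best guaranteed saving has the pigeonhole exponent, unless the polynomial hierarchy collapses. Our graphs are large and heavily confounded, so better decompositions may exist for restricted classes. Corollary 3.4 suggests choosing the list after seeing the covariances. The sharp bound for rational identification remains open.

## A. Appendix

Section A.1 turns a system of equations into a graph. Section A.2 chooses the system, and Section A.3 completes the proofs for Section 3. Sections A.4 and A.5 prove the remaining results of Section 4.

### A.1. From equations to graphs

A *system* consists of the following.

- *Value nodes*, each of type 1, 2 or 3.
- *Products*, which are ordered pairs of distinct value nodes. If $(u,v)$ is a product, then $(v,u)$ is not, and there is no $v'$ for which both $(u,v')$ and $(v,v')$ are products.
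- Real unknowns called *wires*. These include *list wires* $\tau_1,\dots,\tau_L$ and a wire $\tau_{uv}$ for each product.
- Homogeneous linear equations in the wires, with coefficients given by formulas over $\mathbb Z[\xi]$.

We give every wire a label called its *port*. The port of $\tau_j$ is $a_j$. Each value node $v$ has an *outlet* $o_v$, which is the port of every $\tau_{uv}$. Two further ports are named $p^-$ and $p^+$.

**Lemma A.1.** *By adding polynomially many wires, and without changing the solutions on the original wires, we may assume that every equation is one of the following:*

- *a sum equation, stating that at most three wires with distinct ports add to zero;*
- *a scale equation $\tau+\xi_k\tau'=0$, where $\tau$ and $\tau'$ have ports $p^-$ and $p^+$.*

*We may also assume that no equation involves two outlets.*

*Proof.* Create a wire for each multiple $F\tau$ by recursion on the formula $F$. Use $(F_1+F_2)\tau=F_1\tau+F_2\tau$ and $(F_1F_2)\tau=F_1(F_2\tau)$. Signs come from equations $\tau+\tau'=0$, and integers from repeated doubling. Split long sums into sums of three terms. Give each unlabeled wire a new port.

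Now replace each occurrence of a wire $\tau$ by a new copy $\tau''$, defined by $\tau+\tau'=0$ and $\tau'+\tau''=0$. Give $\tau'$ a new port. Give $\tau''$ a new port too, unless a scale equation requires $p^-$ or $p^+$. □

**The graph $G_0$.** There are three classes of nodes.

- The *instruments* are $z_0,\dots,z_n$.
- The *inner nodes* are $x$, $q$, the ports, and the *core* $C=\{c_1,c_2,c_3,m_1,\dots,m_L\}$.
- The *leaves* are $y$, the value nodes, a *gate* for each equation, and a *reader* $r_\tau$ for each wire.

The directed edges are:

- $x\to a_j\to y$ and $c_1\to m_j$, for $j\in[L]$;
- an edge into each gate from the port of each of its wires;
- $q\to r_\tau$ for each wire, and also $o_u\to r_\tau$ when $\tau=\tau_{uv}$;
- an edge from each core node into each value node, and $o_v\to u$ for each product $(u,v)$.

The *working pairs* are:

- **W1.** $\{h,r_\tau\}$, where $h$ is a gate using $\tau$, or $h=y$ and $\tau$ is a list wire.
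- **W2.** $\{h,z_0\}$ for a sum gate $h$, and $\{h,z_k\}$ for a scale gate $h$ using $\xi_k$.
- **W3.** $\{r,z_0\}$, $\{r,u\}$ and $\{u,v\}$, for each product $(u,v)$ with reader $r$.

Bidirected edges join:

- any two core nodes;
- $z_0$ to $x$, to $q$, and to every port other than the $a_j$;
- each $z_k$ with $k\ge1$ to $p^-$ and $p^+$;
- each leaf to each of its parents outside the core;
- $y$ and each gate to both $x$ and $q$;
- each reader to the port of its wire;
- each value node $v$ of type $i$ to $o_v$ and $c_i$;
- each leaf to every other leaf and every instrument, except in working pairs.

**Coordinates.** Write $\kappa_p=\operatorname{Cov}(z_0,p)$ and $s_l=\lambda_{c_1m_l}$. Define
$$\xi_k(\Sigma)=\frac{\sigma_{p^+z_k}\,\kappa_{p^-}}{\sigma_{p^-z_k}\,\kappa_{p^+}},\qquad [u]=\frac{\kappa_{o_u}}{\omega_{o_uu}}\operatorname{Cov}(c_i,e_u)\quad\text{for $u$ of type $i$}.$$
We call $[u]$ the *value* of $u$. Replacing $e_u$ by $e'_u$, with the same prefactor, defines $[u]'$. In $\mathbb R^C$ let
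$$f_1(s)=\mathbf 1_{c_1}+\sum_l s_l\mathbf 1_{m_l},\qquad f_2=\mathbf 1_{c_2},\qquad f_3=\mathbf 1_{c_3},$$
and put $k_{ij}(s)=-f_i^T\Sigma_C^{-1}f_j/\kappa_q$. For fixed $\Sigma$, the numbers $k_{22},k_{23},k_{33}$ do not depend on $s$. We write $\Delta$ for a primed quantity minus its true value.

**Lemma A.2.** *Assume that all edge parameters of $G_0$ are nonzero. Compatible matrices correspond bijectively to choices of $s'$, values $[u]'$, and wires, such that the wires solve the system at $\xi(\Sigma)$ and*
$$\tau_{uv}=\Delta\big(k_{ij}[u][v]\big)\tag{2}$$
*for every product $(u,v)$ of types $(i,j)$. Under this correspondence,*
$$t_{xa_j}=0,\qquad \lambda_{xa_j}\,t_{a_jy}=\frac{\omega_{qy}}{\omega_{xz_0}}\,\tau_j .\tag{3}$$

*Proof.* We go through all missing pairs.

*Pairs without a leaf.* The pair $\{x,a_j\}$ forces $t_{xa_j}=0$. The only other non-leaves with a parent are the $m_l$. Their residuals change by multiples of $c_1$, which is uncorrelated with every non-leaf outside the core. So these pairs impose nothing further.

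*A leaf $h$ and an inner node $p\notin C$.* Now $d_p=0$, and (1) reads $\operatorname{Cov}(e_p,d_h)=0$. Among inner nodes, $e_p$ is correlated only with $p$ and, if $p=x$, with the $a_j$. The covariance can therefore be nonzero only if $p\in Pa(h)$, or if $p=x$ and $h$ is $y$ or a gate. In both cases the pair is not missing.

*A leaf and a core node.* A leaf that is not a value node is uncorrelated with the core, and so are its parents. Such pairs impose nothing.

For a value node $u$ of type $i$, put $\mu'_u=\operatorname{Cov}(C,e'_u)$. Outlets are uncorrelated with the core, so
$$\mu'_u=\operatorname{Cov}(C,u)-\Sigma_C\,(\lambda'_{cu})_{c\in C}.$$
Thus $\mu'_u$ parametrizes the core coefficients of $u$ bijectively. The missing pairs say that $\mu'_u(c_{i'})=0$ for $i'\ne i$, and that $\mu'_u(m_l)=s'_l\,\mu'_u(c_1)$. Equivalently, $\mu'_u=\beta'_uf_i(s')$, where $\beta'_u=\operatorname{Cov}(c_i,e'_u)$ is free.

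*W1.* Let $\tau$ have reader $r$ and port $p$. Define the wire by
$$\tau=-\kappa_p\,t_{qr}/\omega_{pr}.$$
If $\tau=\tau_{uv}$, the extra parent $o_u$ of $r$ is neither a parent nor a sibling of $h$, because no equation involves two outlets. In all cases, then, the parents of $h$ are uncorrelated with those of $r$. Equation (1) becomes $t_{ph}\omega_{pr}+t_{qr}\omega_{qh}=0$, that is,
$$t_{ph}=\omega_{qh}\,\tau/\kappa_p.\tag{4}$$
Since $\kappa_{a_j}=\lambda_{xa_j}\omega_{xz_0}$, this proves (3).

*W2.* Equation (1) reads $\sum_p t_{ph}\sigma_{pz}=0$, where $z$ is the instrument of the gate. By (4), this is the gate's sum or scale equation.

*W3.* The pairs $\{r,z_0\}$ and $\{r,u\}$ give
$$t_{qr}\kappa_q+t_{o_ur}\kappa_{o_u}=0,\qquad t_{o_vu}\,\omega_{o_vr}+t_{o_ur}\,\omega_{o_uu}=0 .$$
They determine $t_{o_ur}$, and they give
$$t_{o_vu}=-\tau_{uv}\,\frac{\kappa_q\,\omega_{o_uu}}{\kappa_{o_u}\kappa_{o_v}}.\tag{5}$$

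For the pair $\{u,v\}$, let $\tilde u,\tilde v$ be the residuals of $u,v$ after regression on $C$. An outlet is correlated with a value node only if that node is its owner or its child. By the conditions on products, $u$ and $v$ share no outlet parent, and $o_u\notin Pa(v)$. Splitting $e'_u$ and $e'_v$ into their projections on the core and the orthogonal remainders gives
$$\operatorname{Cov}(e'_u,e'_v)=\mu_u'^{\,T}\Sigma_C^{-1}\mu'_v+\operatorname{Cov}(\tilde u,\tilde v)-\lambda'_{o_vu}\,\omega_{o_vv}.$$
This vanishes at the true coefficients. It therefore vanishes at $\Lambda'$ exactly when
$$t_{o_vu}\,\omega_{o_vv}=-\kappa_q\,\Delta(k_{ij}\beta_u\beta_v).$$
Substituting (5) gives (2).

All missing pairs have been treated, and every entry of $\Lambda'$ has been expressed through $s'$, the values and the wires. □

We will use two facts about the true parameters.

**(F1)** The vector $\xi(\Sigma)$ and the values $[u]$ can jointly be prescribed arbitrarily. They depend only on off-diagonal entries of $\Omega$, and each has a factor of its own, namely $\omega_{p^+z_k}$ or $\omega_{c_iu}$. A large diagonal then makes $\Omega$ positive definite.

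**(F2)** Put $\rho=k_{12}/k_{13}$. For almost all parameters and every $l$, changing $s_l$ alone, with $\Sigma$ fixed, can turn $\rho$ into $-\rho$ while keeping $k_{12}$ and $k_{13}$ nonzero.

To see (F2), let $Q=\Omega_C^{-1}=(I-\Lambda_C)^{-1}\Sigma_C^{-1}(I-\Lambda_C)^{-T}$. This is an arbitrary positive definite matrix, and $k_{ij}=-Q_{c_ic_j}/\kappa_q$. Adding $t$ to $s_l$ gives
$$\rho'=\frac{Q_{c_1c_2}+tQ_{m_lc_2}}{Q_{c_1c_3}+tQ_{m_lc_3}}.$$
Generically this is a nonconstant Möbius function of $t$ whose value at infinity differs from $-\rho\neq0$. So it takes the value $-\rho$ at a finite $t$.

### A.2. The system that hides a sign

In this section we name each value node by its value. By (2), the equations of a system can constrain linear combinations of the changes of products. To *freeze* such a combination is to set its change to zero.

**The sign.** Take a node $u_0$ of type 1, nodes $v_1,v_2,v_3$ of type 2, and nodes $w_1,w_2,w_3$ of type 3. The products are the arcs of the three directed triangles $(v_1,v_2,v_3)$, $(w_1,w_2,w_3)$ and $(u_0,v_1,w_1)$. Freeze all nine except
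$$H=k_{23}\,v_1w_1 .$$

**The tests.** For each $j$, let $A_j=\mathbb R[\iota]/(\iota^2+g_j(\xi))$, with conjugation $\iota\mapsto-\iota$. Its norm is
$$N(\gamma_0+\gamma_1\iota)=\gamma_0^2+g_j(\xi)\,\gamma_1^2 .$$
Take two new value nodes of each type. Regard them as the coordinates of elements $U_j,V_j,W_j\in A_j$, of types 1, 2 and 3 respectively. Among these six nodes, include all products directed from type 1 to 2, from 2 to 3, and from 3 to 1.

Freeze both coordinates of $k_{12}U_jV_j$ and of $k_{13}W_jU_j$. Then impose
$$\tau_j=\Delta I_j,\quad\text{where } I_j=k_{23}\operatorname{Re}(\overline{V_j}W_j),\qquad\text{and}\qquad \sum_j\tau_j=\Delta H .$$
Here $\operatorname{Re}$ is the coefficient of 1. All these equations are linear in the wires, with coefficients $\pm1$ and $\pm g_j$. Every triangle of products is cyclically directed, so the conditions on products hold.

**Lemma A.3.** *Outside the zero set of a nonzero polynomial in the parameters, $H$, the $I_j$ and the $g_j(\xi)$ are nonzero. Moreover, the list wires of compatible matrices are exactly the vectors of the form*
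$$\tau_j=(\eta\nu_j-1)\,I_j\qquad\text{with}\qquad\sum_j\tau_j=(\eta-1)H,\tag{6}$$
*where $\eta=\pm1$, each $\nu_j$ is a nonzero real, and $\nu_j>0$ whenever $g_j(\xi)>0$. For any prescribed $l$, each such vector is attained with $s'$ equal to $s$ outside coordinate $l$.*

*Proof.* By (F1) and the formula for $k_{ij}$ in terms of $Q$, we may assume that all values, all $k_{ij}$, all $g_j(\xi)$, all $I_j$, and the norms of $U_j,V_j,W_j$ are nonzero. We also assume (F2).

The two fully frozen triangles give $v'_1=\pm v_1$ and $w'_1=\pm w_1$. Hence $H'=\eta H$ for some $\eta=\pm1$. Dividing the frozen products $k_{12}u_0v_1$ and $k_{13}w_1u_0$ gives $\rho'=\eta\rho$.

The frozen element $k_{12}U_jV_j$ is invertible, so $V'_j=\gamma_jV_j$ for some invertible $\gamma_j\in A_j$. The two frozen elements of test $j$ then say precisely that
$$U'_j=\frac{k_{12}}{k'_{12}}\,\gamma_j^{-1}U_j,\qquad W'_j=\eta\,\gamma_jW_j .\tag{7}$$
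It follows that $I'_j=\eta N(\gamma_j)I_j$. This gives (6) with $\nu_j=N(\gamma_j)$.

Conversely, take $\eta$ and $\nu_j$ as in the statement. Choose $s'$ with $\rho'=\eta\rho$, using (F2) if $\eta=-1$. Put $v'_i=v_i$, $w'_i=\eta w_i$ and $u'_0=k_{12}u_0/k'_{12}$. The norm on $A_j$ takes every positive value, and also every negative value when $g_j(\xi)<0$. So we can choose $\gamma_j$ of norm $\nu_j$, put $V'_j=\gamma_jV_j$, and define $U'_j,W'_j$ by (7). All equations of the system hold, and Lemma A.2 supplies the compatible matrix. □

By (3) and (6),
$$\delta'_{xy}-\delta_{xy}=\frac{\omega_{qy}}{\omega_{xz_0}}\,(\eta-1)H.\tag{8}$$

### A.3. Masking the other direct effects

A decomposition might ask for coefficients inside the construction. We now make that useless. *Mask* every edge $p\to h$ into a leaf $h\ne y$ by adding $L$ new nodes $b$, each with exactly the edges $p\to b\to h$ and $b\leftrightarrow h$. Keep the edge $p\to h$. Call the resulting graph $G$.

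Marginalizing the new nodes maps parameters of $G$ to parameters of $G_0$:
$$\hat\lambda_{ph}=\lambda_{ph}+\sum_{b:\,p\to b\to h}\lambda_{pb}\lambda_{bh},\qquad \hat e_h=e_h+\sum_{\text{new }b\to h}\lambda_{bh}e_b .$$
This map is polynomial and onto. Nonzero polynomials therefore pull back to nonzero polynomials, and nonempty open sets to nonempty open sets. It preserves the covariances of the old nodes and the unmasked coefficients. In particular, compatible matrices of $G$ map to compatible matrices of $G_0$.

**Lemma A.4.** *Suppose all $\lambda_{pb}\ne0$, and let $S$ contain fewer than $L$ edges of $G$. Every compatible matrix of $G_0$ is the image of a compatible matrix of $G$ that leaves all masked and new edges in $S$ unchanged.*

*Proof.* For each masked edge $p\to h$, choose one of its new nodes $b$ such that $b\to h$ is not in $S$. Put $t_{bh}=\hat t_{ph}/\lambda_{pb}$. Copy the changes on unmasked edges, and change nothing else.

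Each new node keeps its residual $e_b$. The residual of an old node $h$ differs from its residual in $G_0$ by a combination of the errors of its new parents. Since leaves have no children, the error $e_b$ of a new parent of $h$ is uncorrelated with every variable except $b$ and $h$. It is therefore uncorrelated with the residual of every other node, in either graph. So all missing pairs of $G$ have uncorrelated residuals. □

*Proof of Theorem 3.1.* Use the system of Section A.2 and its masked graph $G$. The construction takes polynomial time.

(a) The proper ancestors of $y$ are $x$ and the $a_j$, and each has a bidirected edge to $y$. So TED returns all $2L$ path edges. We have $\lambda_{xa_j}=\sigma_{xa_j}/\sigma_{xx}$.

To see that $\lambda_j$ is not identifiable, pick $i\ne j$ and a small $t\ne0$. In (6), take $\eta=1$, $\nu_j=1+t/I_j$, $\nu_i=1-t/I_i$, and all other $\nu$ equal to 1. This changes $\lambda_j$, and Lemma A.4 lifts the change to $G$.

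(c) Suppose $g_j(\xi)>0$ and $\lambda'_j=\lambda_j$. By (3) and (6), $\eta\nu_j=1$ with $\nu_j>0$. Hence $\eta=1$, and (8) gives $\delta'_{xy}=\delta_{xy}$.

(b) Write $J=J(S)$, a proper subset of $[L]$. Suppose that no $\xi$ makes all $g_j$ with $j\in J$ negative. Then for almost all parameters one of them is positive, and $S$ is sufficient by (c).

Otherwise, consider the conditions
$$g_j(\xi)<0\quad(j\in J),\qquad 0<\frac1H\sum_{j\notin J}I_j<2 .$$
The factor $k_{23}$ cancels in the second condition. By (F1), both hold on a nonempty open set of parameters. At almost every point of this set, take $\eta=-1$ and
$$\nu_j=-1\quad(j\in J),\qquad \nu_j=\frac{2H}{\sum_{i\notin J}I_i}-1>0\quad(j\notin J).$$
Then (6) holds, and $\tau_j=0$ for $j\in J$.

Some edge $c_1\to m_l$ is outside $S$. Apply Lemma A.3 with this $l$, and then Lemma A.4. The resulting compatible matrix agrees with $\Lambda$ on $S$. By (8), it has a different total effect. □

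*Proof of Corollary 3.2.* Use one real variable $\xi_k$ for each Boolean variable. Assign $1-\xi_k$ to its positive literal and $\xi_k$ to its negative literal. For each clause, square the product of these expressions, and let $P$ be the sum of the squares. Apply Theorem 3.1 to
$$g_j=64P+4\xi_j^2-1 .$$
A set with $J(S)=\emptyset$ is insufficient by (b), so assume $J(S)\ne\emptyset$.

If some $T\in\mathcal T$ misses $J(S)$, its satisfying assignment gives $g_j=-1$ for all $j\in J(S)$.

Conversely, suppose all these $g_j$ are negative at $\xi$. Declare variable $k$ true when $\xi_k\ge1/2$. A false clause would contribute at least $1/64$ to $P$, so the assignment is satisfying. Also $\xi_j<1/2$ for $j\in J(S)$, so the corresponding member of $\mathcal T$ misses $J(S)$. □

### A.4. The sharp gap

Umans (1999) used dispersers to prove $\Sigma_2^p$-hardness of approximating succinct covering problems, and Ta-Shma et al. (2007) strengthened the factors. We follow their strategy. To match Proposition 4.2, we combine pairwise independent sampling (Chor & Goldreich, 1989) with the following expanders.

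**Theorem A.5** (Guruswami et al., 2009). *Fix $\beta>0$. For all $2\le K\le N$ there is a bipartite graph with $N$ left vertices, left degree $d=O((\log N\log K)^{1+1/\beta})$, and at most $d^2K^{1+\beta}$ right vertices, in which any $K$ left vertices have at least $dK/2$ neighbors. Neighbors are computable in time polynomial in $\log N$.*

*Proof of Theorem 4.3.* Start from a sentence $\exists w\in\{0,1\}^n\,\forall u\,\psi(w,u)$ with Boolean variables. By padding, assume that $n$ is large and at least the size of $\psi$. Let $L$ be a prime between $n^c$ and $2n^c$, for a constant $c$ chosen below. Identify $[L]$ with $\mathbb F_L$. Call $T\subseteq[L]$ *large* if $|T|\ge L^{1-\alpha+\varepsilon}$.

*Few progressions miss a large set.* Put $m=\lceil L^{\alpha-\varepsilon/2}\rceil\le L$. To each pair $(a,b)\in\mathbb F_L^2$ associate the progression $\{a+bi:0\le i<m\}$. For a random pair, its $m$ terms are uniform and pairwise independent. By Chebyshev's inequality, it misses a given large $T$ with probability at most
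$$\frac{L}{m|T|}\le L^{-\varepsilon/2}.$$
So at most $L^{2-\varepsilon/2}$ pairs have a progression missing $T$.

*Encoding strings.* Apply Theorem A.5 with $N=2^{n+1}$, $K=\lceil3L^{2-\varepsilon/2}\rceil$ and $\beta=\varepsilon/8$. Regard the binary strings of length at most $n$ as distinct left vertices. Choose $c$, depending only on $\varepsilon$, so that $(n+1)d\le L^{\varepsilon/10}$ for large $n$. The number of right vertices is then at most
$$L^{\varepsilon/5}\cdot O(L^{2-\varepsilon/4})\le L^2 .$$
We may therefore regard them as distinct pairs $(a,b)$.

For a string $\pi$, let $E(\pi)$ be the union of the progressions of its neighbors. For large $T$, fewer than $K$ strings have $E(\pi)\cap T=\emptyset$. Otherwise at least $K/2>L^{2-\varepsilon/2}$ pairs would have progressions missing $T$.

For $w\in\{0,1\}^n$, let $S_w$ be the union of $E(\pi)$ over all prefixes $\pi$ of $w$. This set is nonempty, and
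$$|S_w|\le(n+1)dm\le L^\alpha .$$
Given a large $T$, we can list $W(T)=\{w:S_w\cap T=\emptyset\}$ in polynomial time. Extend prefixes one bit at a time, and discard $\pi$ when $E(\pi)$ meets $T$. Fewer than $K$ prefixes ever survive.

*The family.* Let $\mathcal T$ consist of the large sets $T$ such that every $w\in W(T)$ has some $u$ with $\psi(w,u)$ false. Membership has a polynomial-size certificate, namely one $u$ for each listed $w$. The Cook–Levin construction therefore gives a 3-CNF formula describing $\mathcal T$ in polynomial time. Apply Corollary 3.2.

Suppose the sentence is true, with witness $w$. A set $T\in\mathcal T$ disjoint from $S_w$ would have $w\in W(T)$, and so would refute $w$. Hence $S_w$ meets every member of $\mathcal T$, and case 1 holds.

Suppose the sentence is false. Then every large set belongs to $\mathcal T$. If $|S|\le L-L^{1-\alpha+\varepsilon}$, the complement of $J(S)$ is large, so $S$ is insufficient. This is case 2. □

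*Proof of Corollary 4.4.* On these instances, Corollary 3.2 turns each sufficiency query into a SAT query. Run the proposed algorithm within its time bound, and then check the size and sufficiency of its output. This decides the sentence in $\mathrm P^{\mathrm{NP}}$, which collapses the hierarchy.

For the approximation claim, we may take $\varepsilon<1$ rational. Use Theorem 4.3 with $(\varepsilon/2,\varepsilon/4)$ in place of $(\alpha,\varepsilon)$. The optima in the two cases differ by a factor of at least $(L-L^{1-\varepsilon/4})/L^{\varepsilon/2}$. This exceeds $L^{1-\varepsilon}$ for large $L$. □

### A.5. The rational case

We use a result of Amaldi & Kann (1998), which builds on Arora et al. (1997). Consider the least number of nonzero entries in a solution of a feasible rational system $Aw=b$ in $N$ unknowns. It has no polynomial-time constant-factor approximation unless P = NP. It has no polynomial-time $2^{\log^{1-\varepsilon}N}$-approximation unless NP has quasi-polynomial-time algorithms.

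*Proof of Theorem 4.5.* Delete the zero columns of $A$, and the columns whose unknown vanishes in every solution. This preserves the optimum. We may assume that $b\ne0$ and that $L\ge2$ columns $A_1,\dots,A_L$ remain. Linear algebra now gives a rational solution $w$ with no zero entry.

Take a system without value nodes. It has a vector $\phi$ of additional wires and, after clearing denominators, the equations
$$\tau_j=w_j\,A_j^T\phi .$$
Build its masked graph. The core is disconnected from the rest and can be deleted.

No $\tau_j$ is forced to vanish, so the residual list is $\{\lambda_1,\dots,\lambda_L\}$. Also $\sum_j\tau_j=b^T\phi$. By Lemmas A.2 and A.4, a set $S$ with $|S|<L$ is sufficient exactly when every $\phi$ orthogonal to $\{A_j:j\in J(S)\}$ is orthogonal to $b$. This says that $b$ lies in the span of those columns. The two optima are thus equal, and any sufficient set yields a solution with no more nonzero entries than its size.

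It remains to check the dichotomy. The coefficients into the $a_j$ and into the masking nodes are regression coefficients. Substitute these, so that only leaves have unknown coefficients. The only missing pairs of two leaves are those of W1, whose parent sets are uncorrelated. All compatibility equations are therefore linear in the remaining unknowns, with coefficients rational in $\Sigma$. So is $\delta_{xy}$.

Fixing $S$ adds further linear equations. If the linear form $\delta_{xy}$ lies in the generic row space of the resulting system, Cramer's rule gives a rational formula. Otherwise, for almost all parameters, it takes every real value on the solution space. □
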